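# Optimal Incremental Dissipativity from Homogeneous, Input-Convex Differential Supplies under Unconstrained Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential dissipativity of a nonlinear system is known to imply incremental dissipativity when the supply is a constant quadratic form with a negative semidefinite output weight. We consider supplies that may be non-quadratic and may depend on the output, and we determine all continuous incremental supplies that they imply. The differential supply is assumed to be homogeneous, and convex and coercive in the input variation, with bounds that are uniform in the output. The inputs are unconstrained, and the differential storage is $\mathcal C^1$, is homogeneous and has minimum energy paths. For systems with feedthrough, we also impose a nondegeneracy condition on the supply. Under these assumptions, an incremental supply is valid for all differentially dissipative systems if and only if it dominates a nonnegative multiple of one function, which is given by a least action formula. For nondegenerate supplies that do not depend on the output, nothing is lost exactly when the Legendre transform in the input variation is convex in the output variation.

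## 1 Introduction

Dissipativity [2] describes stability and performance by a single energy balance. Its incremental version compares two arbitrary trajectories, as is needed for tracking and disturbance rejection. Its differential version [3] involves only the linearized dynamics and can be checked pointwise. It is therefore important to know which incremental guarantees follow from a differential certificate.

Verhoek, Koelewijn, Haesaert and Tóth [1, Thm. 6] proved that differential dissipativity with a constant quadratic $(Q,S,R)$ supply implies incremental dissipativity with the same supply, provided that $R\preceq0$. They left other $R$ open [1, Rem. 7]. Their proof joins the two inputs by a straight line and uses concavity of the supply in the output variation. The same mechanism is used for integral quadratic constraints in [5], and a discrete-time counterpart of [1] is given in [6]. For passivity, the two notions are equivalent under a technical assumption [7]; see also [8]. A lower gain bound, which has $R\succ0$, is obtained in [9] for constant metrics and linear outputs.

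The definition in [3] allows much more general supplies, and supplies that vary with the operating point arise in physical models [4]. For these, the incremental supply cannot in general be a copy of the differential one. The works above do not identify what should replace it.

This paper answers that question for unconstrained inputs, under assumptions A1–A3 of Section 2. The contributions are:

1. An incremental supply $s^\sharp$ induced by a non-quadratic, output-dependent differential supply $s$, with no concavity condition (Theorem 5).
2. A proof that $s^\sharp$ cannot be improved by any choice of incremental storage. This characterizes all continuous incremental supplies implied by $s$ (Theorems 6 and 7).
3. Formulas for $s^\sharp$, and an exact condition under which an output-independent supply transfers without loss (Corollaries 10 and 11).

The main step is to let the path between the two inputs respond to the output path. With feedthrough this creates an algebraic loop, which we solve by a degree argument.

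Section 2 states the problem and Section 3 contains the main results. Section 4 evaluates $s^\sharp$ for two classes of supplies. Examples and conclusions follow in Sections 5 and 6, and two lemmas are proved in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $p\cdot a$ for the inner product. Variables used as subscripts denote partial derivatives. The set of piecewise $\mathcal C^1$ paths $\eta$ on $[0,1]$ with $\eta(0)=\tilde y$ and $\eta(1)=y$ is $\Gamma(y,\tilde y)$, and $\Gamma_{\mathcal X}$ denotes such paths within $\mathcal X$. The exponent $q>1$ is fixed, and $q'=q/(q-1)$. The constant $C$ may change from line to line. We set $0\cdot\infty=0$.

## 2 Problem definition

Consider the system
$$\Sigma:\qquad \dot x=f(x,u),\qquad y=h(x,u),\tag{1}$$
where $f,h\in\mathcal C^1$, the state lies in an open set $\mathcal X\subseteq\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. A trajectory is a solution on a compact interval, with a continuous input and any initial state. The system has *no feedthrough* if $h$ does not depend on $u$. Along a trajectory, the differential form of (1) is
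$$\delta\dot x=f_x\,\delta x+f_u\,\delta u,\qquad \delta y=h_x\,\delta x+h_u\,\delta u.$$

**Definition 1 (Differential dissipativity).** $\Sigma$ is differentially dissipative w.r.t. a continuous supply $s(y,\delta u,\delta y)$ under a $\mathcal C^1$ storage $V_\delta(x,\delta x)\ge0$, with $V_\delta(x,0)=0$, if
$$\frac{\partial V_\delta}{\partial x}f+\frac{\partial V_\delta}{\partial\delta x}(f_x\delta x+f_u\delta u)\le s(h,\delta u,h_x\delta x+h_u\delta u)\tag{2}$$
for all $(x,u,\delta x,\delta u)$.

For a $\mathcal C^1$ storage, (2) is equivalent to the usual integral inequality.

**Definition 2 (Incremental dissipativity).** $\Sigma$ is incrementally dissipative w.r.t. a continuous real function $\sigma(u,\tilde u,y,\tilde y)$ if there is a function $V:\mathcal X\times\mathcal X\to[0,\infty)$, with $V(x,x)=0$, such that any two trajectories on any interval $[t_0,t_1]$ satisfy
$$V(x(t_1),\tilde x(t_1))-V(x(t_0),\tilde x(t_0))\le\int_{t_0}^{t_1}\sigma(u,\tilde u,y,\tilde y)\,dt.$$

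No regularity is required of $V$. We write $a$ for $\delta u$ and $b$ for $\delta y$, and we use the following assumptions.

**A1.** The supply $s(y,a,b)$ is continuous, is convex in $a$, and satisfies $s(y,ca,cb)=|c|^qs(y,a,b)$ for all $c\in\mathbb R$. There are $\alpha_1,\alpha_2>0$ such that
$$\alpha_1|a|^q-\alpha_2|b|^q\le s(y,a,b)\le\alpha_2(|a|^q+|b|^q).$$

**A2.** There is $\alpha_3>0$ such that $\min_as(y,a,b)\le-\alpha_3|b|^q$ for all $y,b$.

**A3.** The storage satisfies $V_\delta(x,c\,\delta x)=|c|^qV_\delta(x,\delta x)$ for all $c\in\mathbb R$. For all $x,\tilde x\in\mathcal X$, the infimum
$$V_\Delta(x,\tilde x):=\inf_{\chi\in\Gamma_{\mathcal X}(x,\tilde x)}\int_0^1V_\delta(\chi,\chi')\,d\lambda\tag{3}$$
is attained by a $\mathcal C^1$ path.

Assumption A2 is needed only for systems with feedthrough. The function (3) is the incremental storage of [1], where minimizing paths are also used.

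Assumption A3 holds for $\delta x^\top M(x)\delta x$ on $\mathbb R^{n_x}$ if $M\in\mathcal C^1$ is bounded and uniformly positive definite. Indeed, the direct method gives a minimizer, and the integrated Euler–Lagrange equation shows that it is $\mathcal C^1$. By Jensen's inequality, A3 also holds for a convex, homogeneous, $x$-independent storage on a convex $\mathcal X$.

Given $s$, our problem is to find all $\sigma$ such that every system that is differentially dissipative w.r.t. $s$ is incrementally dissipative w.r.t. $\sigma$.

## 3 Main results

We first define the induced supply. We then show that it is valid and that it is optimal.

### 3.1 The induced supply function

Let $s$ satisfy A1, and define its partial Legendre transform
$$H(y,p,b):=\max_{a}\,[\,p\cdot a-s(y,a,b)\,].\tag{4}$$
This function is continuous and is convex in $p$. Homogeneity gives
$$H(y,c^{q-1}p,cb)=c^qH(y,p,b),\qquad c>0.\tag{5}$$
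Comparing a maximizer $a$ in (4) with $a=0$ gives $\alpha_1|a|^q\le|p||a|+2\alpha_2|b|^q$. By Young's inequality, every maximizer therefore satisfies
$$|a|^q+|H(y,p,b)|\le C(|p|^{q'}+|b|^q).\tag{6}$$
If A2 holds, we can insert in (4) a minimizer of $s(y,\cdot,b)$, which has norm at most $C|b|$. This yields
$$H(y,p,b)\ge\tfrac{\alpha_3}{2}|b|^q-C|p|^{q'}.\tag{7}$$

**Definition 3 (Induced supply).** The supply induced by $s$ is
$$s^\sharp(e,y,\tilde y):=\sup_{p\in\mathbb R^{n_u}}\Big[\,p\cdot e-\inf_{\eta\in\Gamma(y,\tilde y)}\int_0^1H(\eta,p,\eta')\,d\lambda\Big]\in(-\infty,\infty].\tag{8}$$

The function $s^\sharp$ is convex in $e$. Taking $\eta$ constant shows that
$$s^\sharp(e,y,y)\ge s(y,e,0)\ge\alpha_1|e|^q.\tag{9}$$
It can also be written as
$$s^\sharp(u-\tilde u,y,\tilde y)=\sup_{\eta\in\Gamma(y,\tilde y)}\ \inf_{\mu\in\Gamma(u,\tilde u)}\int_0^1s(\eta,\mu',\eta')\,d\lambda.\tag{10}$$
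To see this, fix $\eta$. The inner infimum is a finite convex function of $u-\tilde u$. Its conjugate is $\int_0^1H(\eta,p,\eta')\,d\lambda$, because the pointwise maximum in (4) can be approached uniformly with a step function $\mu'$. Conjugating again gives (10).

### 3.2 Incremental dissipativity with the induced supply

The first step restricts (2) to a minimum energy path. It uses the first variation of the energy, as is customary for contraction metrics [10].

**Lemma 4 (Reduction to one path).** *Let $\Sigma$ be differentially dissipative w.r.t. $s$ under a storage satisfying A3. Then $V_\Delta$ is locally Lipschitz. For any two trajectories and almost every $t$, there are $\mathcal C^1$ functions $\varphi(\lambda,v)\in\mathbb R$ and $k(\lambda,v)\in\mathbb R^{n_y}$ on $[0,1]\times\mathbb R^{n_u}$ such that*
$$\varphi_\lambda+\varphi_v\,a\le s(k,a,k_\lambda+k_va)\quad\text{for all }(\lambda,v,a),\tag{11}$$
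*and, at time $t$,*
$$k(1,u)=y,\qquad k(0,\tilde u)=\tilde y,\qquad \tfrac{d}{dt}V_\Delta(x,\tilde x)=\varphi(1,u)-\varphi(0,\tilde u).\tag{12}$$
*If $\Sigma$ has no feedthrough, then $k$ does not depend on $v$.*

*Proof.* Concatenate two paths of energies $d_1^q$ and $d_2^q$, giving them durations $\tau$ and $1-\tau$. The resulting energy is $\tau^{1-q}d_1^q+(1-\tau)^{1-q}d_2^q$, whose infimum over $\tau$ is $(d_1+d_2)^q$. Hence $V_\Delta^{1/q}$ is a pseudometric. Straight segments show that it is locally bounded by a multiple of the Euclidean distance. So $V_\Delta$ is locally Lipschitz.

Fix an interior time $t$ at which $V_\Delta(x(\cdot),\tilde x(\cdot))$ is differentiable. Let $\chi$ be a $\mathcal C^1$ minimizer in (3) at that time, and put $\pi:=\frac{\partial V_\delta}{\partial\delta x}(\chi,\chi')$. By the du Bois-Reymond lemma, $\pi$ is $\mathcal C^1$ and $\pi'=\frac{\partial V_\delta}{\partial x}(\chi,\chi')$. Define
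$$\varphi(\lambda,v):=\pi(\lambda)\cdot f(\chi(\lambda),v),\qquad k(\lambda,v):=h(\chi(\lambda),v).$$
Then (11) is inequality (2) at the point $(\chi,v,\chi',a)$.

For $t'$ near $t$, the energy of the path
$$\chi(\lambda)+\lambda\big(x(t')-x(t)\big)+(1-\lambda)\big(\tilde x(t')-\tilde x(t)\big)$$
is at least $V_\Delta(x(t'),\tilde x(t'))$, with equality at $t'=t$. The two functions of $t'$ therefore have the same derivative at $t$. Integration by parts shows that this derivative is $\pi(1)\cdot\dot x-\pi(0)\cdot\dot{\tilde x}$, which gives (12). ∎

**Theorem 5 (Induced incremental dissipativity).** *Let $s$ satisfy A1, and let $s^\sharp$ be finite everywhere. Let the system (1) be differentially dissipative w.r.t. $s$ under a storage satisfying A3. Suppose that A2 holds or that the system has no feedthrough. Then any two trajectories satisfy*
$$\tfrac d{dt}V_\Delta(x,\tilde x)\le s^\sharp(u-\tilde u,y,\tilde y)\quad\text{for almost all }t.\tag{13}$$

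*Proof.* Take $\varphi$ and $k$ from Lemma 4. Without feedthrough, $k$ is a path $\eta\in\Gamma(y,\tilde y)$. Integrating (11) along any $\mu\in\Gamma(u,\tilde u)$ gives
$$\varphi(1,u)-\varphi(0,\tilde u)\le\int_0^1s(\eta,\mu',\eta')\,d\lambda.$$
Then (13) follows from (10) and (12).

With feedthrough, the output path $k(\lambda,\mu(\lambda))$ changes with $\mu$, so (10) cannot be applied in this way. Lemma A in Appendix A shows that, under A2, inequality (11) still implies $\varphi(1,u)-\varphi(0,\tilde u)\le s^\sharp(u-\tilde u,y,\tilde y)$. Together with (12), this proves (13). ∎

### 3.3 Optimality of the induced supply

A *test system* for $s$ is a system (1) on $\mathcal X=\mathbb R^2$, with smooth, globally Lipschitz $f,h$ and no feedthrough, that is differentially dissipative w.r.t. $s$ under
$$V_\delta=|\delta x_1|^q+|\delta x_2|^q.$$
This storage satisfies A3. For $q=2$ it is the constant metric $M=I$.

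**Theorem 6 (Optimality).** *Let $s$ satisfy A1. If every test system for $s$ is incrementally dissipative w.r.t. a continuous $\sigma$, then there is a constant $c\ge0$ such that*
$$\sigma(u,\tilde u,y,\tilde y)\ge c\,s^\sharp(u-\tilde u,y,\tilde y)\quad\text{for all }u,\tilde u,y,\tilde y.\tag{14}$$

The proof shares time between two operating conditions, in the spirit of the lossless S-procedure [13].

*Proof.* For $w=(u,\tilde u,y,\tilde y)$ and $r\in\mathbb R$, call $(w,r)$ *attainable* if $r<s^\sharp(u-\tilde u,y,\tilde y)$. Let $(w_1,r_1)$ and $(w_2,r_2)$ be attainable with $r_1>0$, and let $\theta_1,\theta_2\ge0$. We claim that
$$\theta_1r_1+\theta_2r_2\ge0\quad\Longrightarrow\quad\theta_1\sigma(w_1)+\theta_2\sigma(w_2)\ge0.\tag{15}$$

*Step 1: the two operating conditions.* By (8) and approximation, there are $\varepsilon>0$, vectors $p_i\ne0$ and smooth maps $\eta_i:\mathbb R\to\mathbb R^{n_y}$ with $\eta_i(0)=\tilde y_i$, $\eta_i(1)=y_i$ and
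$$p_i\cdot(u_i-\tilde u_i)-\int_0^1H(\eta_i,p_i,\eta_i')\,d\lambda>r_i+\varepsilon,\qquad i=1,2.$$
Extend these data to families $p_\kappa,\eta_\kappa,u_\kappa,\tilde u_\kappa$ that are affine in the index $\kappa\in\mathbb R$. Choose a smooth function $\omega$ on $\mathbb R^2$ with
$$0<\omega(\kappa,\lambda)-H(\eta_\kappa(\lambda),p_\kappa,\eta_\kappa'(\lambda))<\varepsilon.$$
Put
$$\Phi(\kappa,\lambda):=\int_0^\lambda\omega(\kappa,l)\,dl,\qquad \rho(\kappa):=p_\kappa\cdot(u_\kappa-\tilde u_\kappa)-\Phi(\kappa,1).$$
Then $\rho(i)>r_i$ for $i=1,2$.

*Step 2: a time-varying scalar system.* For $T>0$, let $\kappa(t)\in[1,2]$ be smooth, equal to $1$ for $t\le\theta_1T$ and equal to $2$ for $t\ge\theta_1T+1$. Let $I:=[-1,(\theta_1+\theta_2)T+1]$ and
$$E(t):=1+\max_{[1,2]}|\rho|+\int_0^t\rho(\kappa(t'))\,dt'.$$
The premise of (15) and $r_1>0$ give $E\ge1$ on $I$. On an open interval containing $I$, we can thus define $d:=E^{1/q}$ and, with $\kappa=\kappa(t)$,
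$$\beta(t):=\frac{p_\kappa}{q\,d^{q-1}},\qquad g(t,\xi):=-\frac{\Phi(\kappa,\xi/d)+p_\kappa\cdot\tilde u_\kappa}{q\,d^{q-1}},\qquad k(t,\xi):=\eta_\kappa(\xi/d).$$
By (5), with the bracket evaluated at $\lambda=\xi/d$,
$$q\,g_\xi+H(k,q\beta,k_\xi)=d^{-q}\big[H(\eta_\kappa,p_\kappa,\eta_\kappa')-\omega\big]<0.\tag{16}$$

*Step 3: two solutions.* Consider $\dot\xi=g+\beta\cdot u$ with output $k(t,\xi)$. One solution on $I$ is $\xi=0$, with input $\tilde u_\kappa$ and output $\eta_\kappa(0)$. A second solution, for $t\ge0$, is $\xi=d$, with input $u_\kappa$ and output $\eta_\kappa(1)$.

Extend the second solution to $[-1,0]$ by a smooth $\xi$ with $\xi(-1)=0$ and $\xi=d$ near $t=0$. The required input is
$$u=u_1+\beta\,(\dot\xi-g-\beta\cdot u_1)/|\beta|^2.$$
This initial segment does not depend on $T$.

By (16) and Lemma B in Appendix B, these two input-output pairs are produced by a single test system from a common initial state. The incremental storage is zero initially and nonnegative at the end. Hence
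$$0\le\int_I\sigma\,dt=T\big(\theta_1\sigma(w_1)+\theta_2\sigma(w_2)\big)+O(1).$$
The remainder comes from two unit intervals on which all inputs and outputs are bounded independently of $T$. Letting $T\to\infty$ proves (15).

*Step 4: the constant.* Let $c$ be the infimum of $\sigma(w)/r$ over all attainable pairs with $r>0$. Such pairs exist by (9), and (15) with $\theta_1=1$, $\theta_2=0$ gives $c\ge0$.

If $(w_2,r_2)$ is attainable with $r_2<0$, use (15) with $\theta_1=-r_2/r_1$ and $\theta_2=1$. This gives $\sigma(w_2)\ge r_2\,\sigma(w_1)/r_1$, and hence $\sigma(w_2)\ge cr_2$. Thus $\sigma(w)\ge cr$ for every attainable pair with $r\neq0$. Letting $r$ increase to $s^\sharp$ gives (14). ∎

### 3.4 All incremental consequences of differential dissipativity

The two theorems together solve the problem of Section 2.

**Theorem 7 (Characterization).** *Let $s$ satisfy A1, and let $\sigma$ be continuous. Consider the following statements about systems (1), whose inputs are unconstrained.*

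*(i) Inequality (14) holds for some $c\ge0$.*

*(ii) Every test system for $s$ is incrementally dissipative w.r.t. $\sigma$.*

*(iii) Every system without feedthrough that is differentially dissipative w.r.t. $s$, under a storage satisfying A3, is incrementally dissipative w.r.t. $\sigma$.*

*(iv) Statement (iii) holds with arbitrary feedthrough allowed.*

*Then (i), (ii) and (iii) are equivalent. If A2 holds, they are also equivalent to (iv). In each case, $cV_\Delta$ is an incremental storage function.*

*Proof.* Clearly (iv) implies (iii), and (iii) implies (ii). By Theorem 6, (ii) implies (i).

Assume (i). If $c=0$, then $\sigma\ge0$ and the zero storage works. If $c>0$, then $s^\sharp$ is finite everywhere, and Theorem 5 gives $\frac d{dt}(cV_\Delta)\le\sigma$ almost everywhere. Since $V_\Delta$ is locally Lipschitz, this inequality can be integrated. This proves (iii), and under A2 it proves (iv). ∎

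In particular, if $s^\sharp$ is infinite at a single point, then only the trivial supplies $\sigma\ge0$ are implied.

**Remark 8 (Relation to [1]).** Lemma 4 and its proof remain valid on any open convex input set. If $s$ is independent of $y$ and concave in $b$, integration of (11) along the straight input path and Jensen's inequality give $\frac d{dt}V_\Delta\le s(u-\tilde u,y-\tilde y)$. This is the argument of [1], and it recovers their theorem for storages satisfying A3. The theorem in [1] does not require a smooth or homogeneous storage, and we do not extend it in that respect.

**Remark 9 (Role of the assumptions).** Neither the unconstrained inputs nor A2 can be omitted from Theorem 7. Both supplies below satisfy $s^\sharp=s$, by formula (18) in Section 4.

(a) Let $s=a^2+4ab+b^2$, which satisfies A1 and A2, and restrict the input to $|u|<1/16$. Consider
$$\dot x=\tfrac18\sin2x+\kappa x+2u\cos x,\qquad y=\sin x,$$
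where $\varepsilon=1/20$ and $\kappa=7\sin(2\varepsilon)/(16\pi+8\varepsilon)$. Since $2\kappa+4|u|\le\frac12$, inequality (2) holds with $V_\delta=\delta x^2$. The points $(x,u)=(0,0)$ and $(2\pi+\varepsilon,-\sin\varepsilon)$ are equilibria. The supply between them is $-2\sin^2\varepsilon<0$, so no incremental storage exists.

(b) The supply $s=(a+b_1)^2-b_2^2$ satisfies A1 but not A2. The system $\dot x=0$, $y=(u^2-u,\,u|u|)$ satisfies (2) with $V_\delta=\delta x^2$. Between the constant inputs $1$ and $-1$, the supply equals $-4$.

## 4 Performance analysis via explicit tests

### 4.1 Output-independent supply functions

Suppose that $s$ does not depend on $y$. Let $\widehat H(p,\cdot)$ be the convex envelope of $H(p,\cdot)$, that is, $\widehat H(p,b)$ is the infimum of $\sum_j\theta_jH(p,b_j)$ over all convex combinations $\sum_j\theta_jb_j=b$. Piecewise linear paths and Jensen's inequality show that the infimum in (8) equals $\widehat H(p,y-\tilde y)$. With $a=u-\tilde u$ and $b=y-\tilde y$, we obtain
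$$s^\sharp(a,b)=\sup_p\,[\,p\cdot a-\widehat H(p,b)\,]\ \ge\ s(a,b).\tag{17}$$
This has the form of Hopf's formula for Hamilton–Jacobi equations [11].

**Corollary 10 (Transfer without loss).** *Let $s(a,b)$ satisfy A1 and A2. The following are equivalent.*

*(i) Every system (1) that is differentially dissipative w.r.t. $s$, under a storage satisfying A3, is incrementally dissipative w.r.t. $s(u-\tilde u,y-\tilde y)$.*

*(ii) The function $b\mapsto H(p,b)$ is convex for every $p$.*

*If $s$ is $\mathcal C^2$ with $s_{aa}\succ0$ away from the origin, then (ii) is equivalent to*
$$s_{bb}\preceq s_{ba}\,s_{aa}^{-1}s_{ab}\quad\text{for all }(a,b)\ne0.$$

*Proof.* If (ii) holds, then $\widehat H=H$ and $s^\sharp=s$, so Theorem 7 gives (i).

If (i) holds, then Theorem 7 and (17) give $s\ge cs^\sharp\ge cs$. By A1 and A2, $s$ takes both signs, so $c=1$ and $s^\sharp=s$. Hence $p\cdot a-s(a,b)\le\widehat H(p,b)$ for all $a$. This means $H\le\widehat H$, which proves (ii).

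In the smooth case, take $(a,b)\ne0$ and $p=s_a(a,b)$. By the implicit function theorem, $H$ is $\mathcal C^2$ near $(p,b)$, with $H_{bb}=s_{ba}s_{aa}^{-1}s_{ab}-s_{bb}$. Every $(p,b)$ with $p\neq0$ arises in this way, and convexity for $p=0$ follows by continuity. ∎

Condition (ii) weakens concavity of $s$ in $b$. The step is analogous to that from Mangasarian's to Arrow's sufficient condition in optimal control [14].

Replacing the output by $y-D_0u$, for a constant matrix $D_0$, turns $s(a,b)$ into $s(a,b+D_0a)$. The equivalence of (i) and (iv) in Theorem 7, and Corollary 10, can therefore be used in the new coordinates whenever one such transform satisfies A1 and A2. For $n_y=n_u$, this covers the passivity supply $2a\cdot b$ with $D_0=I$, and the lower gain supply $|b|^2-|a|^2$ with $D_0=2I$.

### 4.2 Output-scheduled quadratic supply functions

**Corollary 11 (Scheduled $(Q,S,R)$ supplies).** *Let*
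$$s=a^\top Q(y)a+2a^\top S(y)b+b^\top R(y)b,$$
*where $Q,S,R$ are bounded and continuous, $Q$ and $R$ are symmetric, and $Q$ is uniformly positive definite. Put $G:=S^\top Q^{-1}S-R$. Then A1 holds with $q=2$, and A2 holds if and only if $G$ is uniformly positive definite. Moreover,*
$$s^\sharp(e,y,\tilde y)=\sup_{\eta\in\Gamma(y,\tilde y)}\Big[z^\top\Big(\int_0^1Q^{-1}d\lambda\Big)^{-1}z-\int_0^1\eta'^\top G\eta'\,d\lambda\Big],\tag{18}$$
*where $z=e+\int_0^1Q^{-1}S\eta'\,d\lambda$ and all matrices are evaluated along $\eta$. If $G(y)$ has a negative eigenvalue for some $y$, then only supplies $\sigma\ge0$ are valid for all test systems.*

*Proof.* Completing the square gives the statements on A1 and A2, and
$$H=\tfrac14p^\top Q^{-1}p-p^\top Q^{-1}Sb+b^\top Gb.$$
Maximizing over $p$ in (8), for fixed $\eta$, gives (18).

Suppose that $b^\top G(y)b<0$. Take $p=0$ and loops at $y$ whose velocity alternates ever faster between $tb$ and $-tb$. This gives $s^\sharp(0,y,y)\ge-t^2b^\top G(y)b$ for every $t$. So $s^\sharp(0,y,y)=\infty$, and Theorem 6 applies. ∎

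For constant matrices with $G\succeq0$, the straight path is optimal in (18), and $s^\sharp=s$. The case $G\succ0$ is the one in which a scattering transformation [16] turns $s$ into a gain supply.

This bears on the question in [1, Rem. 7]. In our setting, the implication holds for $(Q,S,R)=(1,2,1)$. It fails for $Q=1$, $S=(2\ \ 0)$, $R=I_2$, where $G=\mathrm{diag}(3,-1)$ and $s$ takes negative values. Both supplies have $R\succ0$.

## 5 Examples

All supplies in this section satisfy A1 and A2, so Theorem 7 applies with arbitrary feedthrough.

**Example 12 (Scheduled gain).** Let $s=\gamma(y)^2|a|^2-|b|^2$, where $\gamma>0$ is continuous, bounded and bounded away from zero. By (18),
$$s^\sharp(e,y,\tilde y)=\sup_\eta\Big[\frac{|e|^2}{\int_0^1\gamma(\eta)^{-2}d\lambda}-\int_0^1|\eta'|^2d\lambda\Big].$$
A straight input path gives the arithmetic mean of $\gamma^2$ along $\eta$. The optimal supply has the harmonic mean instead.

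**Example 13 (Pointwise $R\preceq0$ is not enough).** Let $n_u=1$, $n_y=2$, $\beta\ge0$ and
$$s=(a-\beta b_1\sin y_2)^2-|b|^2.$$
Here $G=I$, so the supply with $y$ frozen always transfers without loss. For the scheduled supply, (18) reads
$$s^\sharp=\sup_\eta\Big[\Big(e-\beta\int_0^1\eta_1'\sin\eta_2\,d\lambda\Big)^2-L^2\Big],\qquad L^2=\int_0^1|\eta'|^2d\lambda.$$
For $\beta<1$, the bracket is at most $(|e|+\beta L)^2-L^2$. Hence $s^\sharp$ is finite, and $s^\sharp(0,y,\tilde y)\le-(1-\beta^2)|y-\tilde y|^2$.

For $\beta\ge1$, start at the origin and run counterclockwise, at constant speed, around $[0,\ell]\times[-\frac\pi2,\frac\pi2]$. The bracket is $(e+2\beta\ell)^2-(2\ell+2\pi)^2$, which is unbounded in $\ell$ if $e>2\pi$.

Nontrivial incremental supplies are thus implied exactly when $\beta<1$. At $\beta=1$ none is implied, although $R(y)\preceq0$ for every $y$.

**Example 14 (A finite, unavoidable loss).** For $\beta>0$, let
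$$s=|a|^2+2\beta|a||b|-|b|^2=(1+\beta^2)|a|^2-(|b|-\beta|a|)^2.$$
With $(\cdot)_+$ denoting the positive part,
$$s^\sharp=(1+\beta^2)|a|^2-(|b|-\beta|a|)_+^2.$$
Indeed, the right-hand side dominates $s$ and is concave in $b$. So it dominates $s^\sharp$, by (10) with the straight input path. For $|b|\ge\beta|a|$, equality follows from (17). For $|b|<\beta|a|$, it follows from (10) with a path $\eta$ of constant speed $\beta|a|$.

**Example 15 (No loss without concavity).** For $\beta\ge0$, let $s=(|a|-\beta|b|)_+^2-|b|^2$. Then $H=\frac14|p|^2+\beta|p||b|+|b|^2$ is convex in $b$, so $s$ transfers without loss.

For scalar signals and $\beta>1$, this supply is concave along no direction. It coincides with each of the forms $(a\pm\beta b)^2-b^2$ on an open set, and no nonzero vector makes both forms nonpositive. Hence no linear change of the signals makes $s$ concave in the output.

**Example 16 ($\mathcal L_q$ passivity indices).** Let $n_y=n_u$, $\nu>0$, $\rho\ge0$ and
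$$s=\nu|a|^q+|b|^{q-2}b\cdot a-\rho|b|^q.$$
Then $H=c_0\big|p-|b|^{q-2}b\big|^{q'}+\rho|b|^q$ for some $c_0>0$. This is convex in $b$ when $q=2$.

Conversely, let $p\neq0$. As $t\to\infty$, the function $t^{1-q'}(H(tp,b)-H(tp,0))$ tends to a nonzero multiple of $|b|^{q-2}b\cdot p$. This limit is odd in $b$, so it is convex only if it is linear. By Corollary 10, the supply transfers without loss if and only if $q=2$.

## 6 Conclusions

For unconstrained inputs and under A1 and A3, with A2 in the presence of feedthrough, the incremental content of a differential dissipation inequality is described by the single function $s^\sharp$. The minimum energy storage realizes this supply, and smooth systems with two states show that no other storage does better. The optimal supply under input constraints is not determined here. The same is true for supplies that depend on the input itself, or that are not convex in the input variation.

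## Appendix A. Selection of the input path

We use two standard facts on the Brouwer degree [15, Thms. 3.1 and 4.1]. Let $\Omega$ be a bounded open subset of a Euclidean space.

- The degree is constant along a continuous homotopy without zeros on $\partial\Omega$, and a nonzero degree implies a zero in $\Omega$.
- If $\Omega=-\Omega$ contains $0$, then a continuous odd map without zeros on $\partial\Omega$ has odd degree (Borsuk's theorem).

Selecting a characteristic curve by a topological argument is also the idea behind variational solutions of Hamilton–Jacobi equations; see [12].

**Lemma A.** *Let A1 and A2 hold, and let $s^\sharp$ be finite everywhere. If $\varphi,k\in\mathcal C^1$ satisfy (11) on $[0,1]\times\mathbb R^{n_u}$, then for all $u,\tilde u$,*
$$\varphi(1,u)-\varphi(0,\tilde u)\le s^\sharp\big(u-\tilde u,\,k(1,u),\,k(0,\tilde u)\big).$$

*Proof.* Put $e:=u-\tilde u$ and $\tilde y:=k(0,\tilde u)$. We look for an input path whose velocity is, up to a small error, a maximizer in (4) for one constant vector $p$.

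*Step 1: the action is superlinear in $p$.* We claim that for all $A>0$ and $B\ge0$ there is $K\ge0$ such that
$$\int_0^1H(\tilde y+\theta\zeta,p,\zeta')\,d\lambda\ge A|p|-K\tag{A.1}$$
for all $p$, all $\theta\in[0,1]$, and all piecewise $\mathcal C^1$ paths $\zeta$ with $\zeta(0)=0$ and $|\zeta(1)|\le B$.

For $|p|\le1$ this follows from (7). Let $|p|>1$. By continuity in $\theta$, we may assume that $\theta>0$. Put $\tau:=|p|^{-1/(q-1)}<1$ and $T:=1+\tau$. Extend $\zeta$ linearly back to $0$ on $[1,T]$, and then $T$-periodically. By (6), the integral over $[1,T]$ is at most
$$C\tau\big(|p|^{q'}+(B/\tau)^q\big)=C(1+B^q)|p|.$$
Choose an integer $j\ge1$ with $c:=j\theta T\in[1,3]$, and consider the loop $\eta(\lambda):=\tilde y+\theta\zeta(jT\lambda)$. By (5) and (8), for every $A'>0$,
$$\frac{c^q}{T}\int_0^TH(\tilde y+\theta\zeta,p,\zeta')\,d\lambda=\int_0^1H(\eta,c^{q-1}p,\eta')\,d\lambda\ge c^{q-1}A'|p|-K'.$$
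Here $K':=\max_{|a|=A'}s^\sharp(a,\tilde y,\tilde y)$. It is nonnegative by (9), and it is finite because a finite convex function is continuous. The integral over $[0,T]$ is therefore at least $A'|p|/3-2K'$. The choice $A'=3A+3C(1+B^q)$ proves (A.1).

*Step 2: a homotopy of the data.* For $\theta\in(0,1]$, put $e^\theta:=e$ and
$$\varphi^\theta(\lambda,v):=\frac{\varphi(\theta\lambda,\tilde u+\theta v)-\varphi(0,\tilde u)}\theta,\qquad k^\theta(\lambda,v):=\frac{k(\theta\lambda,\tilde u+\theta v)-\tilde y}\theta.$$
As $\theta\to0$, these maps converge locally in $\mathcal C^1$ to linear maps $\ell_0\lambda+\ell\cdot v$ and $\lambda b_0+Dv$. For $\theta\in[-1,0]$, put $c:=1+\theta$ and
$$\varphi^\theta:=c^q\ell_0\lambda+c^{q-1}\ell\cdot v,\qquad k^\theta:=c\lambda b_0+Dv,\qquad e^\theta:=ce.$$
The maps $\varphi^\theta,k^\theta$ vanish at $(0,0)$. They and their first derivatives in $(\lambda,v)$ are jointly continuous in $(\theta,\lambda,v)$. With $\theta_+:=\max(\theta,0)$, we have
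$$\varphi^\theta_\lambda+\varphi^\theta_va\le s\big(\tilde y+\theta_+k^\theta,\ a,\ k^\theta_\lambda+k^\theta_va\big)\tag{A.2}$$
for all $\theta\in[-1,1]$. For $\theta>0$ this is (11), and for $\theta=0$ it follows by continuity. For $-1<\theta<0$, apply the case $\theta=0$ to $a/c$ and multiply by $c^q$. The case $\theta=-1$ again follows by continuity.

Let $B:=\max_\theta\big(|\varphi^\theta(1,e^\theta)|+|k^\theta(1,e^\theta)|\big)$.

*Step 3: a finite-dimensional equation.* Fix an integer $N\ge1$, and let $\lambda_i:=(i-1)/N$. The unknowns are $a_1,\dots,a_N,p\in\mathbb R^{n_u}$. Let $\mu$ be the piecewise linear path with $\mu(0)=0$ and slope $a_i$ on $I_i:=(\lambda_i,\lambda_{i+1})$. With $k^\theta$ and its derivatives evaluated at $(\lambda_i,\mu(\lambda_i))$, put
$$y_i:=\tilde y+\theta_+k^\theta,\qquad b_i:=k^\theta_\lambda+k^\theta_va_i.$$
Let $\mathrm{prox}(y,b,z)$ be the unique minimizer of $a\mapsto s(y,a,b)+\frac12|a-z|^2$. It is continuous in $(y,b,z)$, and by A1 it is odd in $(b,z)$. Define
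$$\Psi_\theta(a_1,\dots,a_N,p):=\Big(\big(a_i-\mathrm{prox}(y_i,b_i,a_i+p)\big)_{i=1}^N,\ \mu(1)-e^\theta\Big).$$
By convexity of $s$ in $a$, we have $\Psi_\theta=0$ exactly when $\mu(1)=e^\theta$ and
$$s(y_i,a_i,b_i)=p\cdot a_i-H(y_i,p,b_i),\qquad i=1,\dots,N.\tag{A.3}$$
We work on the bounded, open, symmetric set
$$\Omega:=\Big\{|p|<K_1,\ \ \max_\lambda|\mu(\lambda)|<K_2,\ \ \max_i|a_i|<K_3\Big\}.$$

Consider a zero of $\Psi_\theta$ in $\overline\Omega$. Put $\zeta(\lambda):=k^\theta(\lambda,\mu(\lambda))$ and $\eta:=\tilde y+\theta_+\zeta$. For fixed $K_1,K_2,K_3$, uniform continuity on compact sets and (A.3) give, on each $I_i$,
$$|\zeta'-b_i|\le\varepsilon_N,\qquad\big|s(\eta,\mu',\zeta')-p\cdot\mu'+H(\eta,p,\zeta')\big|\le\varepsilon_N.$$
Here $\varepsilon_N\to0$ as $N\to\infty$, uniformly over $\theta$ and over all such zeros. Integrating (A.2) along $\mu$ yields
$$\varphi^\theta(1,e^\theta)\le p\cdot e^\theta-J+\varepsilon_N,\qquad J:=\int_0^1H(\eta,p,\zeta')\,d\lambda.\tag{A.4}$$

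*Step 4: no zeros on the boundary.* We choose $K_1,K_2,K_3$ in this order and independently of $N$, so that every zero in $\overline\Omega$ lies in $\Omega$ once $\varepsilon_N\le1$.

First, (A.4) gives $J\le|p||e|+B+1$. By (A.1) with $A=|e|+1$, it follows that $|p|\le K+B+1$. Take $K_1:=K+B+2$.

Next, the bound on $J$ and (7) bound $\int_0^1|\zeta'|^qd\lambda$. Each $a_i$ is a maximizer in (4), and $|b_i|\le|\zeta'|+1$ on $I_i$. So (6) bounds $\int_0^1|\mu'|^qd\lambda$, and hence $\max|\mu|$. This bound depends only on $K_1$, $B$, $e$ and $s$. Take $K_2$ larger than it.

Finally, the derivatives of $\varphi^\theta$ are bounded for $|v|\le K_2$. Thus (A.2) gives $s(y_i,a_i,b_i)\ge-C(1+|a_i|)$. By (A.3) and (7), this implies $|b_i|^q\le C(1+|a_i|)$. By (6), it follows that $|a_i|^q\le C(1+|a_i|)$. These constants depend on $K_1$ and $K_2$, but not on $K_3$ or $N$. Since $q>1$, we obtain a bound on $|a_i|$. Take $K_3$ larger than it.

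*Step 5: conclusion.* At $\theta=-1$ we have $y_i=\tilde y$, $b_i=Da_i$ and $e^{\theta}=0$, so $\Psi_{-1}$ is odd. For all large $N$, Borsuk's theorem and homotopy invariance give a zero of $\Psi_1$ in $\Omega$. For this zero, $\eta\in\Gamma(k(1,u),\tilde y)$. By (A.4) and (8),
$$\varphi(1,u)-\varphi(0,\tilde u)\le s^\sharp(e,k(1,u),\tilde y)+\varepsilon_N.$$
Letting $N\to\infty$ completes the proof. ∎

## Appendix B. Realization by a test system

**Lemma B.** *Let $s$ satisfy A1. Let $I$ be a compact interval inside an open interval $I_0$, and let $r>0$. Let $g(t,\xi)\in\mathbb R$, $\beta(t)\in\mathbb R^{n_u}$ and $k(t,\xi)\in\mathbb R^{n_y}$ be smooth, with*
$$q\,g_\xi+H(k,q\beta,k_\xi)<0\quad\text{on }I_0\times\mathbb R.$$
*Then there are a test system for $s$ and a function $z:I\to\mathbb R$ with the following property. Whenever $u$ is continuous and $\dot\xi=g(t,\xi)+\beta(t)\cdot u$ on $I$, with $|\xi|\le r$ and $|u|\le r$, the triple $\big((\xi,z),u,k(t,\xi)\big)$ is a trajectory of the test system.*

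*Proof.* Fix a compact interval $I_1\subset I_0$ that contains $I$ in its interior. Throughout, $t\in I_1$.

*Step 1: cutoff in the state.* Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $[-r-1,r+1]$. Let $\Lambda$ be smooth and nondecreasing, with $\Lambda=0$ on $[-r,r]$ and $\Lambda'=1$ for $|\xi|\ge r+1$. Put $\hat k:=\chi k$ and $\hat g:=\chi g-L\Lambda$. For some $\varepsilon>0$ and a sufficiently large $L$, we have on $I_1\times\mathbb R$
$$q\hat g_\xi+H(\hat k,q\beta,\hat k_\xi)\le-2\varepsilon,\qquad -qL+H(\hat k,0,\hat k_\xi)\le-2\varepsilon.\tag{B.1}$$
For $|\xi|\le r+1$, the first inequality follows from the hypothesis and compactness. In all remaining cases, the left-hand sides are at most $C-qL$. The function $g_0:=\hat g+L\xi$ is bounded and has bounded first derivatives.

*Step 2: cutoff in the input.* Let $\psi:\mathbb R^{n_u}\to[0,1]$ be smooth and compactly supported, with $\psi=1$ for $|u|\le r$ and $(1+|u|)|\nabla\psi|\le\varepsilon'$. A slowly varying cutoff in the variable $\log(1+|u|^2)$ achieves this for any $\varepsilon'>0$. Define
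$$F(t,\xi,u):=-L\xi+\psi(u)\big(g_0(t,\xi)+\beta(t)\cdot u\big).$$
Then $F=g+\beta\cdot u$ for $|\xi|,|u|\le r$, and all first derivatives of $F$ are bounded. Moreover,
$$F_\xi=\psi\hat g_\xi-(1-\psi)L,\qquad F_u=\psi\beta+O(\varepsilon').$$
The function $H$ is convex in $p$ and uniformly continuous on compact sets. For small $\varepsilon'$, (B.1) therefore gives
$$qF_\xi+H(\hat k,qF_u,\hat k_\xi)\le-\varepsilon.\tag{B.2}$$

*Step 3: a contracting clock.* Let $\tau:\mathbb R\to I_1$ be smooth, with bounded derivative and with $\tau(\exp(-t))=t$ for $t\in I$. For $\nu>0$, consider
$$\dot x_1=F(\tau(\nu x_2),x_1,u),\qquad\dot x_2=-x_2,\qquad y=\hat k(\tau(\nu x_2),x_1).$$
This system is smooth and globally Lipschitz, and it has no feedthrough. It has the required trajectories, with $z(t)=\exp(-t)/\nu$.

It remains to verify (2). Write $\delta x=(v_1,v_2)$ and $\delta u=a$. Inequality (2) states that $W\ge0$, where
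$$\begin{aligned}W:={}&s\big(\hat k,\ a,\ \hat k_\xi v_1+\nu\tau'\hat k_tv_2\big)+q|v_2|^q\\&-q|v_1|^{q-1}\operatorname{sgn}(v_1)\big(F_\xi v_1+F_u\cdot a+\nu\tau'F_tv_2\big).\end{aligned}$$
Let $W_0$ be this expression without the two terms containing the factor $\nu$.

- If $v_1\ne0$, then homogeneity and (B.2) give $W_0\ge\varepsilon|v_1|^q+q|v_2|^q$.
- If $v_1=0$, then A1 gives $W_0\ge\alpha_1|a|^q+q|v_2|^q$.

The coefficients $(\hat k,\hat k_\xi,F_\xi,F_u)$ range over a bounded set that does not depend on $\nu$, and (B.2) holds on its closure. Hence $W_0$ has a uniform positive lower bound on the unit sphere in $(v_1,v_2,a)$. Since $\tau'\hat k_t$ and $\tau'F_t$ are bounded, $W>0$ on that sphere for small $\nu$. By homogeneity, $W\ge0$ everywhere. ∎
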